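# A SHORT PROOF OF THE STATIONARY POLICY THEOREM FOR MONOTONE, CONTRACTING RECURSIVE REWARDS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

In this paper we shall give a short proof of the main theorem of Furukawa and Iwamoto [1, Theorem 6.5] on Markovian decision processes with recursive reward functions. All six of its assertions will be proved, under the same hypotheses and with the same constants.

The process has Borel state and action spaces $S$ and $A$, a law of motion $q$, and a reward function $g$. The expected rewards are uniformly bounded, and $g$ is recursive, stationary, monotone and contracting in the sense of Section 3. No compactness or continuity in the states and actions is assumed. The central assertion is that, for each initial distribution $p$ and each $\varepsilon>0$, some non-randomized stationary Borel policy is $(p,\varepsilon)$-optimal. The other assertions concern everywhere $\varepsilon$-optimal policies and the optimality equation.

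Our idea is to regard a Markov policy merely as a countable list of decision rules. Each list has a Borel value, which grows with the list and is uniformly approached by stationary policies. Countably many lists merge into one, so for any probability on $S$ there is a list which cannot be improved on a set of positive measure. Take such a list for the occupation measure of an arbitrary competing policy. Almost surely the competitor's actions do not improve on its value, since a compact set of improving state-action pairs would supply one more rule for the list. Hence the list dominates the competitor.

We know three earlier routes to the central assertion. Blackwell [2], whom [1] follows, first constructs a general $(p,\varepsilon)$-optimal policy. He then truncates the horizon and makes the policy Markov by backward induction, applying the selection theorem of Blackwell and Ryll-Nardzewski [3] at each stage, and finally passes to a stationary policy. A second route, developed for additive rewards in [4], [5] and [6], goes through analytic sets and the Jankov–von Neumann theorem. A third replaces a policy by a randomized stationary one with the same discounted occupation measure (cf. [7], [8]) and then removes the randomization (cf. [9]). It needs disintegration, selection, and linearity of the mean return in that measure.

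The present proof of this assertion keeps only the last of Blackwell's steps. It uses no preliminary optimal policy, no truncation, no backward induction, no analytic sets and no disintegration. Selection is reduced to taking the least point of a compact set of reals.

Several ingredients are borrowed. The operators $U_\pi$, the device of maximizing an integral by countable exhaustion, and the outline of assertions (a) and (c)–(f) are Blackwell's [2]. Their abstract monotone-contraction form is due to Denardo [10] and to [1]. Showing that a maximal subsolution is a supersolution is Perron's method; Bayraktar and Sîrbu [11] use a stochastic version of it for controlled diffusions. What we have not found elsewhere is its application to countable lists along the occupation measure of the competitor.

Sections 2 and 3 fix the notation and hypotheses. Section 4 contains a comparison lemma which yields all our estimates of returns. Section 5 proves assertions (a) and (b), the latter being the central one. Section 6 proves (c)–(f) and also Theorem 6.6 of [1], on countable and finite action spaces. Assertion (c) implies the theorem of [3], so we prove that theorem there; it is used for nothing else. The results of [1] on non-stationary rewards and on strong $(p,\varepsilon)$-optimality are neither used nor reproved.

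## 2. Probabilistic definitions and notation.

We keep the notation of [1] and [2]. A *Borel set* is a Borel subset of a Polish space, and $XY$ is the product of $X$ and $Y$. We write $P(X)$ for the probabilities on $X$, $Q(Y|X)$ for the Borel conditional probabilities on $Y$ given $X$, and $M(X)$ for the bounded Borel functions with the supremum norm. The integral of $u$ with respect to $p$ is $pu$. The section of a set $B$ at the first coordinate $s$ is $B_s$. Inequalities between functions hold everywhere unless a measure is named.

Besides Fubini's theorem and Banach's fixed point theorem, we shall use three textbook facts [12, Sections 15, 17 and 11].

(F1) Every Borel set is Borel isomorphic to a Borel subset of $[0,1]$.

(F2) If $X$ is a Borel set, $m\in P(X)$ and $B\subset X$ is Borel, then $m(B)$ is the supremum of $m(C)$ over compact $C\subset B$.

(F3) In a metric space, a class which contains the closed sets and is stable under countable unions and countable intersections contains all Borel sets.

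Let $S$ and $A$ be non-empty Borel sets. Our theorems involve only the Borel structure of $A$, so by (F1) we assume $A\subset[0,1]$. A *rule* is a Borel map $f:S\to A$.

**LEMMA 2.1.** *Let $m\in P(SA)$ have marginal $\mu$ on $S$, and let $B\subset SA$ be Borel with $m(B)>0$. Then $\mu\{s;\ (s,f(s))\in B\}>0$ for some rule $f$.*

PROOF. Take a compact $C\subset B$ with $m(C)>0$. Its projection $D$ on $S$ is compact, and $\mu(D)\ge m(C)>0$. Put $f(s)=\min C_s$ on $D$, and let $f$ be constant off $D$. The set $\{s\in D;\ f(s)\le x\}$ is the projection of the compact set $C\cap(S\times[0,x])$, so $f$ is Borel. ∎

## 3. Decision problem definitions.

Let $q\in Q(S|SA)$, and let $H_n$ be the set of histories $h_n=(s_1,a_1,\dots,s_n)$. A *policy* is a sequence $\pi=\{\pi_1,\pi_2,\dots\}$ with $\pi_n\in Q(A|H_n)$. A sequence of rules $\{f_1,f_2,\dots\}$ is a *Markov* policy, and $f^{(\infty)}=\{f,f,\dots\}$ is a *stationary* policy. We denote by $P_p^\pi$ the law of $(s_1,a_1,s_2,\dots)$ under $\pi$ when $s_1$ has law $p$.

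The Borel function $g$ assigns a reward to each infinite future $(s_n,a_n,s_{n+1},\dots)$, and to each single transition followed by a terminal amount, $(s_n,a_n,s_{n+1},x)$. Let $W_n^\pi(h_n)$ be the expectation of $g(s_n,a_n,s_{n+1},\dots)$ when $\pi$ is followed after $h_n$. The *return* of $\pi$ is $I(\pi)=W_1^\pi$, and $v^*=\sup_\pi I(\pi)$ is the *optimal return*.

A policy $\pi^*$ is *$(p,\varepsilon)$-optimal* if $p\{I(\pi^*)\ge I(\pi)-\varepsilon\}=1$ for each $\pi$. It is *$\varepsilon$-optimal* if $I(\pi^*)\ge v^*-\varepsilon$, and *optimal* if $I(\pi^*)=v^*$.

Stationarity of $g$ means that the one-step function $g(s,a,t,x)$ is the same at all stages. For $u\in M(S)$ and a rule $f$ put

$$Gu(s,a)=\int_S g(s,a,t,u(t))\,dq(t|s,a),\qquad T_fu(s)=Gu(s,f(s)).$$

As in [1], these integrals are understood to exist. We write $T_a$ for $T_f$ when $f\equiv a$. The following are assumed throughout.

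**ASSUMPTION (R).** There is $L<\infty$ with $|W_n^\pi|\le L$ for all $\pi$ and $n$, and

$$W_n^\pi(h_n)=\int_A G\big[W_{n+1}^\pi(h_n,a,\cdot)\big](s_n,a)\,d\pi_n(a|h_n).\tag{3.1}$$

**ASSUMPTION (I).** If $u\le v$, then $Gu\le Gv$.

**ASSUMPTION (II).** There is $0\le K<1$ with $\|Gu-Gv\|\le K\|u-v\|$ for all $u,v\in M(S)$.

These follow from the hypotheses of [1, Section 6]. Indeed, (R) is the standing bound of that paper together with the case $m=n$ of its recursive relation (5.1). Assumptions (I) and (II) are its monotonicity and Lipschitz conditions applied to constant actions; since $K_1\cdots K_N\to0$ there, some Lipschitz coefficient $K_n$ is less than 1. The common contraction coefficient of the operators $T_f$ used in [1] may be taken as our $K$.

Let $\pi_{s,a}$ be the continuation of $\pi$ after $(s,a)$, whose $n$-th term is $\pi_{n+1}(\cdot|s,a,h_n)$. The two sequences $W_{n+1}^\pi(s,a,\cdot)$ and $W_n^{\pi_{s,a}}$ are bounded by $L$, and both satisfy (3.1) for the policy $\pi_{s,a}$. The supremum $d$ of their distances therefore satisfies $d\le Kd$, and they coincide. Thus

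$$I(\pi)(s)=\int_A G\big[I(\pi_{s,a})\big](s,a)\,d\pi_1(a|s).\tag{3.2}$$

In particular, the policy $\{a,\pi\}$ which takes $a$ and then starts $\pi$ afresh has return

$$I(\{a,\pi\})=T_aI(\pi).\tag{3.3}$$

Hence $|GI(\pi)|\le L$, and by (II), $Gu\in M(SA)$ for every $u\in M(S)$.

## 4. Comparison of returns.

**LEMMA 4.1.** *Let $u,v\in M(S)$, $c\ge0$ and $(s,a)\in SA$. If $u\le v+c$ holds $q(\cdot|s,a)$-a.e., then $Gu(s,a)\le Gv(s,a)+Kc$.*

PROOF. Replacing $u$ by $\min(u,v+c)$ does not change the integral $Gu(s,a)$. By (I) and (II), $G\min(u,v+c)\le G(v+c)\le Gv+Kc$. ∎

**LEMMA 4.2.** *Let $\pi$ be a policy, $p\in P(S)$, $u\in M(S)$ and $\delta\ge0$.*

(i) *If $Gu(s_n,a_n)\le u(s_n)+\delta$ holds $P_p^\pi$-a.s. for every $n$, then $I(\pi)\le u+\delta/(1-K)$ $p$-a.e.*

(ii) *If $Gu(s_n,a_n)\ge u(s_n)-\delta$ holds $P_p^\pi$-a.s. for every $n$, then $I(\pi)\ge u-\delta/(1-K)$ $p$-a.e.*

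PROOF. (i) Let $c$ be the least non-negative number such that $W_n^\pi(h_n)\le u(s_n)+c$ a.s. for all $n$. It is at most $L+\|u\|$. By Fubini's theorem, for almost every $(h_n,a_n)$ we have $W_{n+1}^\pi(h_n,a_n,\cdot)\le u+c$ $q(\cdot|s_n,a_n)$-a.e. Lemma 4.1 then gives

$$G\big[W_{n+1}^\pi(h_n,a_n,\cdot)\big](s_n,a_n)\le Gu(s_n,a_n)+Kc\le u(s_n)+\delta+Kc\quad\text{a.s.}$$

Integrating over $a_n$ and using (3.1), we get $W_n^\pi(h_n)\le u(s_n)+\delta+Kc$ a.s. for all $n$. So $c\le\delta+Kc$, that is, $c\le\delta/(1-K)$. Now take $n=1$.

(ii) Repeat the argument with the least $c\ge0$ such that $u(s_n)\le W_n^\pi(h_n)+c$ a.s. for all $n$, exchanging the two functions in Lemma 4.1. ∎

When the hypothesis holds for every point mass $p$, the conclusion holds everywhere. In particular, for any rule $f$,

$$\begin{aligned}T_fu\ge u-\delta\ &\Longrightarrow\ I(f^{(\infty)})\ge u-\delta/(1-K),\\ T_fu\le u+\delta\ &\Longrightarrow\ I(f^{(\infty)})\le u+\delta/(1-K).\end{aligned}\tag{4.1}$$

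## 5. Existence of a (p, ε)-optimal stationary policy.

Let $\sigma=\{f_1,f_2,\dots\}$ be a Markov policy. A rule is *$\sigma$-generated* if it equals $f_n$ on the $n$-th set of some countable Borel partition of $S$. A Markov policy is *$\sigma$-generated* if all its terms are. The operator

$$U_\sigma u=\sup_n T_{f_n}u$$

maps $M(S)$ into itself, and $\|U_\sigma u-U_\sigma v\|\le\|Gu-Gv\|\le K\|u-v\|$. We denote its unique fixed point by $u_\sigma$.

The assertions in this section and the next are lettered as in [1, Theorem 6.5].

**THEOREM 5.1.** *Let Assumptions* (R), (I) *and* (II) *hold.*

(a) *Let $\sigma$ be Markov and $\varepsilon>0$. Every $\sigma$-generated policy $\pi$ has $I(\pi)\le u_\sigma$, and some $\sigma$-generated rule $f$ has $I(f^{(\infty)})\ge u_\sigma-\varepsilon$. The latter inequality holds for every rule $f$ with $T_fu_\sigma\ge u_\sigma-\varepsilon(1-K)$. If $\|T_fu_\sigma-u_\sigma\|\le\varepsilon(1-K)$, then $\|I(f^{(\infty)})-u_\sigma\|\le\varepsilon$.*

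(b) *For each $p\in P(S)$ and $\varepsilon>0$, some stationary policy is $(p,\varepsilon)$-optimal.*

PROOF. (a) A $\sigma$-generated rule $f$ satisfies $T_fu_\sigma\le U_\sigma u_\sigma=u_\sigma$, so Lemma 4.2 (i) gives the first claim. The last two claims are (4.1). To obtain the required rule, put $f(s)=f_n(s)$ for the first $n$ such that $T_{f_n}u_\sigma(s)\ge u_\sigma(s)-\varepsilon(1-K)$.

(b) Write $\sigma\subset\tau$ if every term of the Markov policy $\sigma$ is a term of the Markov policy $\tau$. By (a), $u_\sigma$ is the supremum of the returns of the $\sigma$-generated policies. Hence $|u_\sigma|\le L$, and $\sigma\subset\tau$ implies $u_\sigma\le u_\tau$ everywhere.

*Step 1. For each $\mu\in P(S)$ there is a Markov $\tau$, which we call $\mu$-maximal, such that*

$$u_\rho\le u_\tau\quad\mu\text{-a.e.}\qquad\text{for every Markov }\rho.\tag{5.1}$$

Choose Markov policies $\tau^k$ with $\mu u_{\tau^k}\to\sup_\rho\mu u_\rho$, and let $\tau$ enumerate all their terms. Then $\mu u_\tau$ attains the supremum. Given $\rho$, let $\rho'$ enumerate the terms of $\rho$ and $\tau$. Since $u_{\rho'}\ge u_\tau$ and $\mu u_{\rho'}\le\mu u_\tau$, we have $u_\rho\le u_{\rho'}=u_\tau$ $\mu$-a.e.

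*Step 2. For each policy $\pi$ there is a Markov $\tau$ with $I(\pi)\le u_\tau$ $p$-a.e.*

Define $m\in P(SA)$ by

$$m(B)=\sum_{n\ge1}2^{-n}P_p^\pi\{(s_n,a_n)\in B\}.$$

Let $\mu$ be its marginal on $S$, and let $\tau$ be $\mu$-maximal. Given any rule $f$, adjoin it to $\tau$ to form $\rho$. Then $T_fu_\tau\le T_fu_\rho\le u_\rho$ everywhere, so (5.1) gives

$$T_fu_\tau\le u_\tau\quad\mu\text{-a.e.}$$

Since this holds for every $f$, Lemma 2.1 shows that the Borel set $\{(s,a);\ Gu_\tau(s,a)>u_\tau(s)\}$ is $m$-null. Thus $Gu_\tau(s_n,a_n)\le u_\tau(s_n)$ holds $P_p^\pi$-a.s. for all $n$, and Lemma 4.2 (i) applies with $\delta=0$.

*Step 3.* Let $\sigma$ be $p$-maximal, and by (a) choose $f$ with $I(f^{(\infty)})\ge u_\sigma-\varepsilon$. This rule depends only on $p$ and $\varepsilon$. For any policy $\pi$, with $\tau$ as in Step 2,

$$I(\pi)\le u_\tau\le u_\sigma\le I(f^{(\infty)})+\varepsilon\qquad p\text{-a.e.}\qquad ∎$$

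## 6. ε-optimal policies and the optimality equation.

Assertion (c) requires a rule which is good at every state. The next lemma, and the approximation by sets with closed sections which proves it, go back to Blackwell and Ryll-Nardzewski [3].

**LEMMA 6.1.** *Let $\kappa\in Q(A|S)$, and let $B\subset SA$ be Borel with $\kappa(B_s|s)>0$ for all $s$. Then some rule $f$ satisfies $(s,f(s))\in B$ for all $s$.*

PROOF. Regard $\kappa(\cdot|s)$ as a probability on $[0,1]$. Conditioning it on $B_s$, we may suppose $\kappa(B_s|s)=1$. Call a Borel set $E\subset S\times[0,1]$ *regular* if, for each $\eta>0$, it contains a Borel set $F$ with closed sections such that $\kappa(E_s\setminus F_s|s)<\eta$ for all $s$.

Closed sets are regular. Let $E^1,E^2,\dots$ be regular, and choose $F^n\subset E^n$ for the tolerance $\eta2^{-n}$. Then $\bigcap F^n$ serves for $\bigcap E^n$. For $E=\bigcup E^n$, let $N(s)$ be the least $N$ with

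$$\kappa\Big(E_s\setminus\bigcup_{n\le N}F^n_s\,\Big|\,s\Big)<\eta.$$

Such an $N$ exists, because the limit of the left side is at most $\sum_n\kappa(E^n_s\setminus F^n_s|s)<\eta$. The function $N(s)$ is Borel, so the set with sections $\bigcup_{n\le N(s)}F^n_s$ is Borel and serves for $E$. By (F3), every Borel set is regular.

Taking $\eta=1$, we obtain a Borel $F\subset B$ with closed sections and $\kappa(F_s|s)>0$ for all $s$. Put

$$f(s)=\inf\{x;\ \kappa(F_s\cap[0,x]\,|\,s)>0\}.$$

Every neighbourhood of $f(s)$ meets $F_s$, so $f(s)\in F_s\subset B_s$. Moreover $f(s)<x$ if and only if $\kappa(F_s\cap[0,x)\,|\,s)>0$, so $f$ is Borel. ∎

The *optimality equation* is $u=\sup_{a\in A}T_au$.

**THEOREM 6.1.** *Let Assumptions* (R), (I) *and* (II) *hold.*

(c) *If $\varepsilon\ge0$ and an $\varepsilon$-optimal policy exists, then some stationary policy is $\varepsilon/(1-K)$-optimal.*

(d) *If $u\in M(S)$ and $T_au\le u$ for all $a\in A$, then $I(\pi)\le u$ for all $\pi$.*

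(e) *If $\varepsilon$-optimal policies exist for all $\varepsilon>0$, then $v^*$ is Borel and solves the optimality equation.*

(f) *A policy is optimal exactly when its return solves the optimality equation.*

PROOF. (c) Let $\pi$ be $\varepsilon$-optimal and $u=I(\pi)$. Since $I(\pi_{s,a})\le u+\varepsilon$, (3.2) and Lemma 4.1 give

$$u(s)\le\int_A Gu(s,a)\,d\pi_1(a|s)+K\varepsilon.$$

So the set $B=\{(s,a);\ Gu(s,a)\ge u(s)-K\varepsilon\}$ has $\pi_1(B_s|s)>0$ for every $s$. Lemma 6.1 yields a rule $f$ with $T_fu\ge u-K\varepsilon$. By (4.1),

$$I(f^{(\infty)})\ge u-\frac{K\varepsilon}{1-K}\ge v^*-\frac{\varepsilon}{1-K}.$$

(d) This is Lemma 4.2 (i) with $\delta=0$ and $p$ a point mass.

(e) Let $\pi^n$ be $1/n$-optimal. Then $I(\pi^n)\to v^*$ uniformly, so $v^*\in M(S)$. By (3.2) and (I), every return is at most $\sup_aT_av^*$, and hence so is $v^*$. Conversely, by (II) and (3.3),

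$$T_av^*\le T_aI(\pi^n)+K/n=I(\{a,\pi^n\})+K/n\le v^*+K/n$$

for all $a$ and $n$.

(f) Necessity follows from (e), and sufficiency from (d). ∎

Note that any proof of (c) also proves Lemma 6.1. Suppose $\kappa(B_s|s)=1$ for all $s$, and take the additive process with one-step reward $1_B(s,a)$, discount factor $1/2$ and any law of motion. Using $\kappa$ at every stage earns the greatest possible return, 2. By (c) with $\varepsilon=0$, some $f^{(\infty)}$ also earns 2 from every state, and then the graph of $f$ lies in $B$.

We finish with Theorem 6.6 of [1].

**THEOREM 6.2.** *Let Assumptions* (R), (I) *and* (II) *hold. For countable $A$, a stationary $\varepsilon$-optimal policy exists for each $\varepsilon>0$. For finite $A$, a stationary optimal policy exists.*

PROOF. Let $\sigma$ enumerate the constant rules. Then $u_\sigma=\sup_aT_au_\sigma$, so $v^*\le u_\sigma$ by (d), and (a) gives the first claim. If $A$ is finite, let $f(s)$ be the first action attaining the supremum at $s$. Then $T_fu_\sigma=u_\sigma$, and (4.1) gives $I(f^{(\infty)})=u_\sigma\ge v^*$. ∎
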